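# AN INFINITE-ORDER TRANSITION IN THE MINIMAX RISK OF EXTRACTING TWO COMMUNITIES FROM A NEUTRAL MINORITY BACKGROUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Liu, Li and Ma (2025) give a block model in which the edge-probability matrix separates the background nodes from two equal communities, although the degrees do not. We study a family containing this example, with known parameters, bounded expected degree and at most half of the nodes in the background. Up to the Kesten–Stigum threshold, no method asymptotically beats the rule that reports no background at all. If the background is a strict minority, the best possible improvement at a small distance $\epsilon$ above the threshold is
$$\exp\big\{-\Theta\big(\epsilon^{-1/2}\lambda^{-\log^*(1/\epsilon)}\big)\big\},$$
where $\lambda<1$ is the correlation between neighboring labels and $\log^*$ is the iterated logarithm. This is smaller than every power of $\epsilon$. We also identify the limiting minimax risk, and approach it in polynomial time, in three regimes: near the threshold, far above it, and at every degree when the contrast is moderate.

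Section 1 states the results and Section 2 gives the algorithm. Section 3 compares the results with earlier work, Section 4 discusses their scope, and Section 5 contains the proofs. We write $\mu(f)=\int f\,\mathrm d\mu$. Put $e_0=1$, $e_{j+1}=\exp(e_j)$ and $\log^*x=\min\{j:e_j\ge x\}$.

## 1. Introduction and main results

### 1.1 A background that degrees cannot reveal

For one community and a background, Yuan et al. (2025) find the exponential rate of the minimax extraction risk when the signal diverges. Section S.5.1 of their supplement turns to three classes of equal size with
$$\boldsymbol P=\begin{bmatrix}2q&0&q\\0&2q&q\\q&q&q\end{bmatrix}.\tag{1.1}$$
All expected degrees agree asymptotically, and they use this example to argue that extraction should rely on the separation between the rows of $\boldsymbol P$. We ask how much any method can gain from this separation in a sparse network.

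Fix $d>0$, $\delta\in(0,1]$ and a rational $\beta\in[1/2,1)$, and let $n\to\infty$ through values for which $\beta n/2$ is an integer. Code the two communities by $x_i=\pm1$ and the background by $x_i=0$. Let $\Theta_n$ be the set of $\boldsymbol x\in\{-1,0,1\}^n$ with exactly $\beta n/2$ nodes in each community. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent, with
$$\mathbb P(A_{ij}=1)=q(1+\delta x_ix_j),\qquad q=d/n.\tag{1.2}$$
Example (1.1) is the case $\beta=2/3$, $\delta=1$. Put
$$\lambda=\beta\delta,\qquad \Lambda=d\lambda^2 .$$
The Kesten–Stigum threshold is $\Lambda=1$.

We use the extraction loss from Section S4 of that supplement. For an estimated background set $\hat{\mathcal C}\subset[n]$, let
$$\ell(\boldsymbol x,\hat{\mathcal C})=\frac1n\big|\hat{\mathcal C}\,\triangle\,\{i:x_i=0\}\big|,\qquad R_n=\inf_{\hat{\mathcal C}}\sup_{\boldsymbol x\in\Theta_n}\mathbb E\,\ell(\boldsymbol x,\hat{\mathcal C}).$$
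Estimators may be randomized and may use $(d,\delta,\beta)$. The trivial estimator $\hat{\mathcal C}=\emptyset$ has risk $1-\beta$.

### 1.2 The risk near the threshold

**Theorem 1.** *Fix $\beta\in[1/2,1)$ and $\delta\in(0,1]$.*

(1) *If $\Lambda\le1$, then $R_n\to1-\beta$. If $\Lambda>1$, then $\limsup_nR_n<1-\beta$.*

*There are also positive constants $\epsilon_1,C_1,C_2$, depending only on $(\beta,\delta)$, such that for $\Lambda=1+\epsilon$ with $0<\epsilon\le\epsilon_1$ the limit of $R_n$ exists and satisfies the following.*

(2) *If $\beta>1/2$, then*
$$\exp\Big\{-C_2\frac{\lambda^{-\log^*(1/\epsilon)}}{\sqrt\epsilon}\Big\}\le 1-\beta-\lim_nR_n\le\exp\Big\{-C_1\frac{\lambda^{-\log^*(1/\epsilon)}}{\sqrt\epsilon}\Big\}.$$

(3) *If $\beta=1/2$, then $C_1\epsilon\le 1-\beta-\lim_nR_n\le C_2\epsilon$.*

**Corollary 1.** *In example (1.1) with $nq$ fixed, $R_n\to1/3$ if and only if $nq\le9/4$. For $nq=9(1+\epsilon)/4$,*
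$$-\log\Big(\frac13-\lim_nR_n\Big)\asymp\frac{(3/2)^{\log^*(1/\epsilon)}}{\sqrt\epsilon}\qquad\text{as }\epsilon\downarrow0.$$

In contrast, a spectral estimator already has correlation of order $\sqrt\epsilon$ with $\boldsymbol x$; see (2.1). Just above the threshold, the two communities become distinguishable at a polynomial rate, while the extraction risk stays flat to all orders.

### 1.3 The limiting minimax risk

For a finite, possibly empty, list $u_1,\dots,u_N\in[-1,1]$, define
$$Z_\pm=\prod_j(1\pm u_j),\quad S=\frac{Z_++Z_-}2,\quad L=1-\beta+\beta S,\quad m=\frac{\beta(Z_+-Z_-)}{2L},\quad r=\frac{\beta S}{L}.\tag{1.3}$$
This is the belief propagation update. Here $m$ is the posterior mean of a label, and $r$ is the posterior probability that the label is nonzero.

Let $\mathcal P$ be the set of symmetric probability measures on $[-1,1]$. For $\mu\in\mathcal P$, let $\mathbb E^0_\mu$ denote expectation when $N$ is Poisson$(d)$ and $u_j=\delta y_j$, with the $y_j$ drawn independently from $\mu$. Since $\mathbb E^0_\mu L=1$, the formula $\mathbb E_\mu[\,\cdot\,]=\mathbb E^0_\mu[L\,\cdot\,]$ defines another expectation. Let $T\mu\in\mathcal P$ be the law of $m$ under $\mathbb E_\mu$, and put
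$$R(\mu)=\mathbb E_\mu\min\{r,1-r\}=1-\beta-G(\mu),\qquad G(\mu)=\mathbb E^0_\mu(1-\beta-\beta S)_+ .$$
Write $\nu_a$ for the uniform law on $\{-a,a\}$. By Lemma 2 below, $T^t\nu_1$ converges to a fixed point $\mu^*$ of $T$. Set $R^*=R(\mu^*)$.

**Condition 1.** *At least one of the following holds:*

(i) *$\Lambda\le1+\epsilon_0$, where $\epsilon_0=\epsilon_0(\beta)>0$ is chosen in the proof of Lemma 4;*

(ii) *$\delta^2\le1/\{2+4(1-\beta)^2\}$;*

(iii) *$\Lambda\ge33$.*

**Theorem 2.** *For all $\beta\in[1/2,1)$, $\delta\in(0,1]$ and $d>0$, we have $\liminf_nR_n\ge R^*$. Under Condition 1, $R_n\to R^*$. If Condition 1 holds and $\Lambda>1$, then for every $\eta>0$ there are constants $t,h$ for which Algorithm 1 has worst-case risk at most $R^*+\eta+o(1)$.*

In particular, if $\delta^2\le1/3$, the limiting minimax risk is determined at every degree.

## 2. Algorithm

Suppose that $\Lambda>1$. We use one result on spectral methods. Let $\boldsymbol D$ be the diagonal degree matrix, and take the eigenvector of
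$$\begin{pmatrix}0&\boldsymbol D-\boldsymbol I\\-\boldsymbol I&\boldsymbol A\end{pmatrix}$$
whose eigenvalue is second largest in modulus. Let $\boldsymbol\xi$ consist of its last $n$ entries. The mean offspring matrix of (1.2) has constant row sums and eigenvalues $d,d\lambda,0$, and its second eigenvector is the label itself. Theorem 2 of Stephan and Zhu (2024), specialized to graphs, therefore gives
$$\frac{|\langle\boldsymbol\xi,\boldsymbol x\rangle|}{\|\boldsymbol\xi\|\,\|\boldsymbol x\|}\to\sqrt{1-1/\Lambda}\quad\text{in probability}.\tag{2.1}$$

Put $\rho=\sqrt{\beta(1-1/\Lambda)}$ and $a=\rho^2/16$. Normalize $\|\boldsymbol\xi\|^2=n$, clip the entries to $[-4/\rho,4/\rho]$, subtract their mean, and multiply by $\rho/8$. Call the result the *score vector* $\boldsymbol\zeta$, and set $\boldsymbol\zeta=0$ if this construction fails. Clipping changes $n^{-1}\langle\boldsymbol\xi,\boldsymbol x\rangle$ by at most $\rho/4$, and centering leaves it unchanged. Hence
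$$\boldsymbol\zeta\in[-1,1]^n,\qquad\sum_k\zeta_k=0,\qquad\mathbb P\big(|n^{-1}\langle\boldsymbol\zeta,\boldsymbol x\rangle|\ge a\big)\to1.\tag{2.2}$$
The convergence is uniform over $\Theta_n$, whose elements are permutations of each other.

**Algorithm 1.**

**Input:** *$\boldsymbol A$, the parameters $(d,\delta,\beta)$, and integers $t\ge0$, $h\ge1$.*

**Output:** *An estimated background set $\hat{\mathcal C}$.*

*For each $i\in[n]$, do the following.*

1. *(Initialization) Let $\mathcal B$ be the set of nodes within distance $t$ of $i$. Draw a uniform $h$-subset $\mathcal J$ of $[n]\setminus\mathcal B$, and put $\mathcal U=[n]\setminus(\mathcal B\cup\mathcal J)$. Compute $\boldsymbol\zeta$ from the graph on $[n]$ that keeps only the edges inside $\mathcal U$.*

2. *(Calibration) Put*
$$V=\frac1{h\beta d^2\delta^2}\sum_{j\in\mathcal J}\ \sum_{k,l\in\mathcal U,\,k\ne l}A_{jk}A_{jl}\zeta_k\zeta_l,\qquad\hat\alpha=\max\{V,a^2\}^{1/2}.$$
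*For $k\in\mathcal U$, draw independent signs $\sigma_k$ with means $a\zeta_k/\hat\alpha$.*

3. *(Refinement) Give each node $k$ at distance $t+1$ from $i$ the message $a\sigma_k$. Moving towards $i$, give each node the message $m$ of (1.3), where the $u_j$ are $\delta$ times the messages of its children. Put $i$ in $\hat{\mathcal C}$ if $r<1/2$ at $i$.*

*Leave $i$ out of $\hat{\mathcal C}$ if $\mathcal J$ cannot be drawn, or if the ball of radius $t+1$ meets $\mathcal J$ or is not a tree.*

The running time is polynomial in $n$.

## 3. Comparison with existing results

We first compare the statements.

(1) The minimax theory of Yuan et al. (2025) concerns one community and a risk that tends to zero. Our results concern their three-class example at bounded degree, where the risk has constant order.

(2) For two symmetric communities without background, Mossel et al. (2016) found the optimal accuracy at large signal strength. Abbe et al. (2021) enlarged the range, and Yu and Polyanskiy (2022) completed it. For more classes, Chin and Sly (2021) require a large signal. Gu and Polyanskiy (2023) treat symmetric classes and require a margin above the threshold. Theorem 2 reaches the threshold in a three-class model, which is what Theorem 1 needs.

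(3) For three symmetric communities, the Kesten–Stigum threshold was shown to be sharp at large degree by Mossel et al. (2022), and at all degrees in the preprint OpenAI (2026). Model (1.2) is not of that form.

(4) Ricci-Tersenghi et al. (2019) study the neighborhood of the threshold through moment expansions of the cavity equations. The gain in Theorem 1(2) vanishes to every order of such an expansion. We know of no earlier determination of its size.

Several tools are borrowed. Reducing the graph problem to a tree, and removing a neighborhood before initialization, follow Mossel et al. (2015, 2016). Contraction of entropy and Bhattacharyya potentials is the method of Abbe et al. (2021) and Gu and Polyanskiy (2023), and our case (iii) adapts their argument. The linear estimator in Lemma 3 goes back to Evans et al. (2000), and Lemma 5 is in the spirit of their comparison with stringy trees. An iterated logarithm also appears in Hajek et al. (2018), as a number of iterations.

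The main new steps are the matching tail estimates for $\mu^*$ and the contraction factor in cases (i) and (ii). The linear estimator shows that this factor is below one throughout $\Lambda>1$.

## 4. Additional discussions

### 4.1 Why the transition is flat

Near the threshold, a typical message has size $\sqrt\epsilon$. When $\beta>1/2$, a node is declared background only if the absolute values of its incoming messages have a sum of constant order. This is a large deviation. Up to constants in the exponent, the cheapest way to produce it is a tree of depth about $\log^*(1/\epsilon)$, whose degrees grow like a tower towards the root. Each level attenuates the signal by $\lambda$.

### 4.2 Scope of the conditions

We do not prove $R_n\to R^*$ when (ii) fails and $1+\epsilon_0<\Lambda<33$. For example (1.1), this leaves a bounded interval of degrees open. Theorem 1 does not depend on that interval.

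Some lower bound on $\beta$ is necessary, by a first-moment argument of the kind used in Banks et al. (2016). Allow $\beta<1/2$, so that the trivial risk is $\beta$, and let $\hat{\boldsymbol x}$ maximize $F(\boldsymbol x')=\sum_{i<j}A_{ij}x'_ix'_j$ over $\Theta_n$. Then
$$\mathbb EF(\boldsymbol x')=\frac{d\delta}{2n}\langle\boldsymbol x,\boldsymbol x'\rangle^2+O(1),\qquad\operatorname{Var}F(\boldsymbol x')\le d\beta^2n,\qquad|\Theta_n|\le(2e/\beta)^{\beta n}.$$
By Bernstein's inequality, a deviation of $d\delta\beta^2n/10$ has probability at most $2e^{-\Lambda n/300}$. If $\Lambda>300\beta\log(2e/\beta)$, a union bound gives $|\langle\boldsymbol x,\hat{\boldsymbol x}\rangle|\ge3\beta n/4$ with probability tending to one. Thus $\limsup_nR_n\le\beta/2$. For small $\beta$ this happens with $\Lambda<1$. We do not claim that $1/2$ is the smallest admissible value.

## 5. The Main Proof

We state six lemmas here and prove them in Section 5.5. Write $v=r-m^2$.

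**Lemma 1.** *For every list, $|m|\le r<1$ and $0\le v\le\beta(1-m^2)$. Appending $\pm u$ to the list multiplies $L$ by $1\pm um$ and replaces $m$ by*
$$m_\pm=\frac{m\pm ur}{1\pm um}=m\pm\frac{uv}{1\pm um}.$$
*In particular, $m$ is nondecreasing in each $u_j$.*

Write $\mu\preceq\nu$ if $\mu(f)\le\nu(f)$ for every continuous convex $f$. Every $\mu\in\mathcal P$ satisfies $\mu\preceq\nu_1$.

**Lemma 2.** *The maps $T$ and $R$ are weakly continuous. If $\mu\preceq\nu$, then $T\mu\preceq T\nu$ and $R(\mu)\ge R(\nu)$. The sequence $T^t\nu_1$ converges to a fixed point $\mu^*$. For $\mu_\tau=(1-\tau)\mu+\tau\nu$ and continuous $f$,*
$$\frac{\mathrm d}{\mathrm d\tau}(T\mu_\tau)(f)=d\,\{\nu(k_\tau)-\mu(k_\tau)\},\qquad k_\tau(y)=\mathbb E_{\mu_\tau}\sum_\pm\frac{1\pm um}2f(m_\pm),\quad u=\delta y.\tag{5.1}$$

Put $z(\mu)=\mu(y^2)/\beta$ and $s(\mu)=d\delta^2\mu(y^2)=\Lambda z(\mu)/\beta$. Since $\mathbb E_\mu r=\beta$,
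$$\mathbb E_\mu v=\beta\{1-z(T\mu)\}.\tag{5.2}$$

**Lemma 3.** *If $\Lambda\le1$, then $\mu^*=\nu_0$. If $\Lambda>1$, then $z(\mu^*)\le2(\Lambda-1)$, and $\liminf_tz(T^t\mu)>1-1/\Lambda$ for every $\mu\in\mathcal P\setminus\{\nu_0\}$.*

**Lemma 4.** *If $\Lambda>1$ and Condition 1 holds, then $T^t\mu\to\mu^*$ for every $\mu\in\mathcal P\setminus\{\nu_0\}$.*

**Lemma 5.** *The function $\Phi(\theta)=\mu^*(\cosh\theta y)$ satisfies $\Phi(\theta)\le\exp[d\{\Phi(\lambda\theta)-1\}]$ for all $\theta\ge0$.*

**Lemma 6.** *For each $b\in(0,1]$ there are $k,C>0$, depending only on $(b,\beta,\delta)$, such that $G(\mu)\ge C^{-1}e^{-d}\{d\,\mu([b,1])\}^{2k}$ for all $\mu\in\mathcal P$.*

Next we describe the limiting tree. Let $\pi(\pm1)=\beta/2$ and $\pi(0)=1-\beta$. The root label has law $\pi$. A node with label $x$ has Poisson$(d)$ children, whose labels are independent with law $\pi(x')(1+\delta xx')$. By breadth-first exploration and Poisson approximation, the labeled ball of fixed radius around a uniform node of (1.2) converges in total variation to the corresponding ball of this tree.

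Suppose that the observation $O$ at and below a node has law $Q$ and posterior mean $y(O)$ when that node's label has law $\pi$. Given that its parent has label $x$, the observation has density $1+\delta xy(O)$ with respect to $Q$. The likelihoods of the parent labels $1,-1,0$ are therefore $Z_+,Z_-,1$, and the marginal density is $L$. Induction gives the following fact.

**(T)** Observe the tree to depth $t+1$, together with independent noisy marks of the labels at that depth. Suppose that the posterior mean of a label given its mark has law $\mu\in\mathcal P$. Then (1.3) computes the posterior at the root, and the Bayes error for deciding whether the root is background is $R(T^t\mu)$.

**Proposition 1.** *For every $t\ge0$, $\liminf_nR_n\ge R(T^t\pi)$.*

**Proposition 2.** *If $\Lambda>1$, then for every $t\ge0$ the output of Algorithm 1 satisfies*
$$\limsup_{h\to\infty}\limsup_{n\to\infty}\sup_{\boldsymbol x\in\Theta_n}\mathbb E\,\ell(\boldsymbol x,\hat{\mathcal C})\le R(T^t\nu_a).$$

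### 5.1 Proof of Proposition 1

Give $\boldsymbol x$ the uniform prior on $\Theta_n$ and fix a node $i$. Let $\mathcal B$ be its ball of radius $t$. Let $\mathcal I$ consist of the $h=\lceil\log n\rceil$ isolated nodes other than $i$ with the smallest indices. Reveal the graph and all labels outside $\mathcal W=\mathcal B\cup\mathcal I$, which can only reduce the Bayes error. These data determine the number $k_x$ of nodes of $\mathcal W$ with each label $x$.

By Chebyshev's inequality, a fraction $e^{-d}+o_{\mathbb P}(1)$ of each class is isolated. By exchangeability, the labels on $\mathcal I$ are a simple random sample from those of the isolated nodes other than $i$. Hence $k_x/h\to\pi(x)$ in probability. Restrict to data for which $k_x/h=\pi(x)+o(1)$ and the ball of radius $t+1$ is a tree with at most $M$ nodes. The excluded probability vanishes as $n\to\infty$ and then $M\to\infty$.

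Every element of $\Theta_n$ satisfies $\sum_lx_l=0$. The non-edges meeting $\mathcal W$ therefore contribute $\exp\{-d|\mathcal W|+O(h^2/n)\}$ to the likelihood, uniformly in the hidden labels.

A labeling of $\mathcal B$ with counts $b_x$ has $h!/\prod_x(k_x-b_x)!$ admissible extensions to $\mathcal I$. This number is proportional to $(1+o(1))\prod_{j\in\mathcal B}\pi(x_j)$. Thus the posterior on $\mathcal B$ is proportional to
$$(1+o(1))\prod_{j\in\mathcal B}\pi(x_j)\prod_{\text{edges }\{j,l\}\text{ meeting }\mathcal B}(1+\delta x_jx_l).$$
Up to the factor $1+o(1)$, this is the tree posterior given the labels at depth $t+1$. By local convergence and (T), the Bayes error at $i$ tends to $R(T^t\pi)$. This error is the same for all $i$, and the minimax risk is at least the Bayes risk. □

### 5.2 Proof of Proposition 2

Fix $\boldsymbol x$ and choose $i$ uniformly. Condition on $i$, on $\mathcal B$ with its internal edges, and on $\mathcal J$. By tightness we may assume that $|\mathcal B|\le M$. Three families of edges remain independent with their original laws: those inside $\mathcal U$, those between $\mathcal J$ and $\mathcal U$, and those between depth $t$ and $\mathcal U$.

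The graph used in Step 1 has the law (1.2) conditioned on all nodes of $\mathcal B\cup\mathcal J$ being isolated. That event has probability at least $(1-2d/n)^{n(M+h)}$, which stays bounded away from zero as $n\to\infty$. So (2.2) still holds. Put $\alpha=n^{-1}\langle\boldsymbol\zeta,\boldsymbol x\rangle$.

Given $\boldsymbol\zeta$, the $h$ inner sums in $V$ are independent. Their means are $d^2\delta^2\alpha^2x_j^2+o(1)$, and their variances are bounded in terms of $d$. In the rest of this proof, limits are in probability as $n\to\infty$ and then $h\to\infty$. The random choice of $\mathcal J$ gives $h^{-1}\sum_{j\in\mathcal J}x_j^2\to\beta$. Hence $V-\alpha^2\to0$ and $\hat\alpha/|\alpha|\to1$. With $\vartheta=\operatorname{sign}\alpha$, it follows that
$$n^{-1}\sum_{k\in\mathcal U}\sigma_k\to0,\qquad n^{-1}\sum_{k\in\mathcal U}x_k\sigma_k-\vartheta a\to0 .$$

Now expose the third family of edges. For the nodes $j$ at depth $t$, the numbers of neighbors in $\mathcal U$ with signs $\pm1$ are asymptotically independent Poisson variables with means $d(1\pm\vartheta\delta ax_j)/2$. Reversing all signs leaves $r$ unchanged, so the limiting conditional law of the decision is the same for both values of $\vartheta$.

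For $\vartheta=1$, these are exactly the offspring counts in the tree when a label $x$ is marked by a sign $\sigma$ of mean $ax/\beta$. The posterior mean given this mark is $a\sigma$, which has law $\nu_a$. The exceptional cases in Algorithm 1 have vanishing probability. By (T), the error probability at $i$ tends to $R(T^t\nu_a)$. □

### 5.3 Proof of Theorem 2

Since $\pi\preceq\nu_1$, Proposition 1 and Lemma 2 give
$$\liminf_nR_n\ge R(T^t\pi)\ge R(T^t\nu_1)\to R^* .$$
If $\Lambda\le1$, Lemma 3 gives $R^*=R(\nu_0)=1-\beta$, which the trivial estimator attains. If $\Lambda>1$ and Condition 1 holds, Lemmas 2 and 4 give $R(T^t\nu_a)\to R^*$. Choose first $t$ and then $h$ large in Proposition 2. □

### 5.4 Proof of Theorem 1

The case $\Lambda\le1$ was just proved. If $\Lambda>1$, Proposition 2 with $t=0$ and Lemma 6 give $\limsup_nR_n\le1-\beta-G(\nu_a)<1-\beta$. This proves (1).

Let $\Lambda=1+\epsilon$ with $\epsilon$ small. By Theorem 2, $1-\beta-\lim_nR_n=G(\mu^*)$. We have $1<\lambda^{-2}\le d\le2\lambda^{-2}$. All constants below depend only on $(\beta,\delta)$, and $C$ may change between occurrences.

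**Step 1: typical messages.** Put $\phi_k=\Phi(\lambda^{-k})-1>0$. Lemma 3 gives $\epsilon/4\le\mu^*(y^2)\le2\epsilon$, so $\phi_0\le2\epsilon$. Lemma 5 gives
$$\phi_{k+1}\le e^{d\phi_k}-1.\tag{5.3}$$
Since $1/(e^w-1)\ge1/w-1$ for $w>0$, iteration yields
$$\frac1{\phi_k}\ge\frac1{2\epsilon d^k}-\frac d{d-1}.$$
Let $k_0$ be the largest $k$ for which the right side is at least one. Then $\phi_{k_0}\le1$ and $d^{k_0}\asymp1/\epsilon$, so
$$\theta_0:=\lambda^{-k_0}=d^{k_0/2}(1+\epsilon)^{-k_0/2}\asymp\epsilon^{-1/2}.$$
In particular, $\mu^*(y^4)\le24\theta_0^{-4}\le C\epsilon^2$. The Paley–Zygmund inequality and symmetry give
$$\mu^*\big([\sqrt\epsilon/4,1]\big)\ge1/C.\tag{5.4}$$

**Step 2: the upper bound in (2).** Let $j_0=\log^*(4\lambda^{-2})$, so that $e_{j_0}\ge2d$. Using (5.3) and $w\le e^{w/2}$, induction gives $2d\phi_{k_0+j}\le e_{j_0+j}$ for all $j\ge0$. Take $j=\log^*(1/\epsilon)-j_0-2$ and $\theta=\theta_0\lambda^{-j}$. Then
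$$\theta\asymp\epsilon^{-1/2}\lambda^{-\log^*(1/\epsilon)},\qquad2d\,\Phi(\theta)\le2d+\log(1/\epsilon).$$

Put $\kappa=(1-\beta)/\beta<1$. The integrand defining $G$ is at most one and vanishes unless $S<\kappa$. On that event,
$$1-\sum_j|y_j|\le\prod_j(1-u_j^2)=Z_+Z_-\le S^2<\kappa^2.$$
Markov's inequality for the compound Poisson sum $\sum_j|y_j|$ now gives
$$G(\mu^*)\le\exp\big\{-(1-\kappa^2)\theta+d\,\mu^*(e^{\theta|y|})\big\}\le\exp\{-(1-\kappa^2)\theta+2d\,\Phi(\theta)\}.$$
This is the required bound.

**Step 3: the lower bound in (2).** Put $\omega(b)=-\log\mu^*([b,1])$ for $b\in(0,1]$. Suppose that a list has exactly $N$ entries, all with $y_j\ge b$. Then $L\ge1$. By Lemma 1, $m$ is at least its value when every $y_j$ equals $b$. At that point $(Z_+-Z_-)/2\ge N\delta b$ and $L\le e^{Nb}$. Since $T\mu^*=\mu^*$ and $d\ge1$, we obtain
$$\omega\big(\lambda Nb\,e^{-Nb}\big)\le N\{\omega(b)+\log N+d\}.\tag{5.5}$$

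Let $b_0=\sqrt\epsilon/4$. By (5.4), we can choose a constant $W_0\ge\omega(b_0)$ with $\sqrt{W_0}\ge d+1$ and $e^{\sqrt{W_0}}\ge2e/\lambda$. Define
$$N_j=\lceil e^{\sqrt{W_j}}\rceil,\qquad b_{j+1}=\lambda N_jb_je^{-N_jb_j},\qquad W_{j+1}=N_j\big(W_j+2\sqrt{W_j}\big).$$
Then $b_j\le1$ and $\log N_j+d\le2\sqrt{W_j}$. Thus (5.5) gives $\omega(b_j)\le W_j$ for all $j$.

Let $J$ be the first index with $N_Jb_J>1$. For $j<J$ we have $b_{j+1}\ge2b_j$, and $N_j$ is nondecreasing. Hence $J$ is finite and $\sum_{j<J}N_jb_j\le2$. For small $\epsilon$, also $J\ge1$. As $W_{j+1}\ge2W_j$,
$$\frac{W_J}{b_J}=\frac{W_0}{b_0}\lambda^{-J}\prod_{j<J}\big(1+2W_j^{-1/2}\big)e^{N_jb_j}\le C\epsilon^{-1/2}\lambda^{-J}.$$

To bound $J$, note that $\sqrt{W_0}/2\ge1$ and $\sqrt{W_{j+1}}/2\ge\exp(\sqrt{W_j}/2)$. So $\sqrt{W_j}/2\ge e_j$, and
$$e_J\le N_{J-1}\le1/b_{J-1}\le1/b_0<1/\epsilon .$$
Therefore $J\le\log^*(1/\epsilon)$.

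Finally, apply (5.5) with $b=b_J$ and $N=\lceil1/b_J\rceil\le N_J$. Since $Nb_J\in[1,2]$ and $2e^{-2}>1/4$,
$$\omega(\lambda/4)\le6W_J/b_J\le C\epsilon^{-1/2}\lambda^{-\log^*(1/\epsilon)}.$$
Lemma 6 with $b=\lambda/4$ completes the proof of (2).

**Step 4: the case $\beta=1/2$.** Here $G(\mu^*)=\frac12\mathbb E^0_{\mu^*}(1-S)_+$. Let $s=s(\mu^*)\le C\epsilon$. Under $\mathbb E^0_{\mu^*}$, the means of $Z_\pm$, $Z_\pm^2$ and $Z_+Z_-$ are $1$, $e^s$ and $e^{-s}$. So $S$ has mean one and variance $\cosh s-1$, which gives $G(\mu^*)\le C\epsilon$.

By (5.4), with probability at least $1/C$ the list has exactly two entries, with $y_1\ge\sqrt\epsilon/4$ and $y_2\le-\sqrt\epsilon/4$. Then $1-S=-u_1u_2\ge\delta^2\epsilon/16$. This proves (3). □

Corollary 1 is the case $\beta=\lambda=2/3$.

### 5.5 Proofs of the lemmas

*Proof of Lemma 1.* The update formulas and $|m|\le r<1$ follow directly from (1.3). They give $v\ge0$ and $\partial m_+/\partial u=v/(1+um)^2\ge0$.

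Since $Z_+Z_-\le1$ and $1-r=(1-\beta)/L$,
$$r^2-m^2=\frac{\beta^2Z_+Z_-}{L^2}\le\frac{\beta^2(1-r)^2}{(1-\beta)^2}.$$
Equivalently,
$$(1-\beta)^2m^2\ge(r-\beta)\{(1-\beta)r+\beta(1-r)\}.$$
The last factor is at least $1-\beta$ because $\beta\ge1/2$. Hence $r-\beta\le(1-\beta)m^2$, which is $v\le\beta(1-m^2)$. □

*Proof of Lemma 2.* Continuity follows from $1-\beta\le L\le2^N$ and dominated convergence. Both $L$ and $Lm$ are affine in each $u_j$. For convex $f$, the function $Lf(m)$ is therefore convex in each $u_j$, and so is $(1-\beta-\beta S)_+$. Replacing the laws of the coordinates one at a time proves monotonicity.

Since $T\nu_1\preceq\nu_1$, every even moment of $T^t\nu_1$ is nonincreasing in $t$. The sequence thus converges weakly, and its limit is fixed by continuity.

For (5.1), differentiate $\sum_Ne^{-d}(d^N/N!)\,\mu_\tau^{\otimes N}(Lf(m))$ term by term. Then apply Lemma 1 to the differentiated coordinate and use the symmetry of $\nu-\mu$. □

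*Proof of Lemma 3.* For $\mu\ne\nu_0$, write $z=z(\mu)$ and $s=s(\mu)$. We first show that
$$\frac{\Lambda z}{1+\Lambda z}<z(T\mu)\le1-e^{-\Lambda z}.\tag{5.6}$$

Let $Y=\sum_ju_j$. Weighting by $Z_\pm$ multiplies the Poisson intensity of the $u_j$ by $1\pm u$, which gives $Y$ mean $\pm s$ and variance $s$. Hence $\mathbb E_\mu[mY]=\beta s$ and $\mathbb E_\mu Y^2=s+\beta s^2$. The Cauchy–Schwarz inequality gives the first inequality in (5.6). It is strict because $m$ is bounded and $Y$ is not.

For the second inequality, Lemma 1 gives
$$\sum_\pm\frac{1\pm um}2\,m_\pm^2-m^2=\frac{u^2v^2}{1-u^2m^2}\le\beta u^2v.\tag{5.7}$$
Let $F(\tau)=z\big(T\{(1-\tau)\nu_0+\tau\mu\}\big)$. By (5.1), (5.2) and (5.7), $F'\le\Lambda z(1-F)$. Since $F(0)=0$, the second inequality follows.

At a nonzero fixed point, (5.6) gives $\Lambda z\ge-\log(1-z)\ge z+z^2/2$. This proves both statements about $\mu^*$.

Now let $\Lambda>1$ and $\underline z=\liminf_tz(T^t\mu)$. Iterating (5.6) gives $\underline z\ge1-1/\Lambda$. Choose a subsequence attaining $\underline z$ along which $T^{t-1}\mu$ converges to some $\mu'$. Then $z(\mu')\ge1-1/\Lambda$, and the strict inequality gives $\underline z=z(T\mu')>1-1/\Lambda$. □

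*Proof of Lemma 4.* We use the even functions on $[-1,1]$ determined by $f(0)=0$ and
$$f''(y)=(1-y^2)^{-1}\ \text{ in cases (i), (ii)},\qquad f''(y)=(1-y^2)^{-3/2}\ \text{ in case (iii)}.$$
Both are continuous, and both are power series in $y^2$ with all nonconstant coefficients positive.

Put $\Delta_t=(T^t\nu_1)(f)-(T^t\mu)(f)$. Each difference of even moments is nonnegative by Lemma 2, so it suffices to show $\Delta_t\to0$. Apply (5.1) with $\mu_\tau=(1-\tau)T^t\mu+\tau T^t\nu_1$. We will find $\gamma<1$ such that, for all large $t$ and all $\tau$,
$$d\,k_\tau''\le\gamma f''\quad\text{on }(-1,1).\tag{5.8}$$
Then $\gamma f-dk_\tau$ is convex, and integrating (5.1) gives $\Delta_{t+1}\le\gamma\Delta_t$.

Put $w=v/(1-m^2)\in[0,\beta]$ and $g_\pm=(1-w)m\pm w\in[-1,1]$, and let
$$\Gamma(u)=\frac w{(1+ug_+)(1+ug_-)}=\frac12\int_{g_-}^{g_+}\frac{\mathrm dx}{(1+ux)^2}.$$
The integral shows that $\Gamma(u)$ increases with $w$ and is at most $1/(1-u^2)$. Direct calculation gives
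$$\frac{\partial^2}{\partial u^2}\{(1+um)f(m_+)\}=\frac{v^2f''(m_+)}{(1+um)^3},\qquad\frac v{1-m_+^2}=(1+um)^2\,\Gamma(u).\tag{5.9}$$
For the two choices of $f$, this second derivative equals $v\Gamma(u)/(1+um)$ and $\sqrt v\,\Gamma(u)^{3/2}$, respectively. Both are bounded when $|u|$ stays away from one, so we may differentiate under the expectation.

In cases (i) and (ii), raising $w$ to $\beta$ in $\Gamma$ gives $k_\tau''(y)\le\beta\delta^2\,\mathbb E_{\mu_\tau}[vH(u,m)]$, where
$$H(u,m)=\frac12\sum_\pm\frac1{(1\pm um)\big(1\pm u\{(1-\beta)m+\beta\}\big)\big(1\pm u\{(1-\beta)m-\beta\}\big)}.$$
The function $H$ is even in each argument. It is enough to prove
$$(1-y^2)\,\mathbb E_{\mu_\tau}[vH(u,m)]\le\mathbb E_{\mu_\tau}v.\tag{5.10}$$
Indeed, (5.10), (5.2) and monotonicity give
$$d\,k_\tau''\le\Lambda\{1-z(T^{t+1}\mu)\}f'',$$
and by Lemma 3 the factor on the right is eventually bounded by some $\gamma<1$.

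*Case (i).* Let $\Psi(u,m)=\{(1-u^2)H(u,m)-1\}/u^2$. This extends continuously to $[-1,1]\times(-1,1)$ and to $[-\frac12,\frac12]\times[-1,1]$. Moreover,
$$\Psi(u,0)=-\frac{1-\beta^2}{1-\beta^2u^2}\le-(1-\beta^2).$$
So there is $m_0=m_0(\beta)>0$ such that $\Psi\le-(1-\beta^2)/2$ whenever $|m|\le m_0$.

For $m\ge0$, the three factors in each denominator of $H$ are at least $1-m$, $1-|u|$ and $1-\beta$. Hence $(1-m^2)(1-u^2)H\le4/(1-\beta)$. Using this for $|u|\ge\frac12$ and continuity for $|u|\le\frac12$, we get $v\Psi\le C$ everywhere, with $C=C(\beta)>0$. With $z=z(T\mu_\tau)$, (5.2) and Markov's inequality give
$$\mathbb E_{\mu_\tau}[v\Psi]\le-\frac{1-\beta^2}2\,\beta(1-z)+(C+1)\frac{\beta z}{m_0^2}.$$
The right side is nonpositive when $z$ is at most some $z_0(\beta)>0$. Set $\epsilon_0=z_0/3$. By Lemmas 2 and 3, $z(T\mu_\tau)\le z(T^{t+1}\nu_1)\le z_0$ for large $t$. Since $1-y^2\le1-u^2$, (5.10) follows.

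*Case (ii).* Each summand of $H$ is log-convex in $m$, and $H$ is even in $m$. With $b=2\beta-1\in[0,1)$, we therefore have
$$H(u,m)\le H(u,1)=\frac{1+(1-2b)u^2}{(1-u^2)^2(1-b^2u^2)}.$$
Let $\chi=2+(1-b)^2$, so that (ii) reads $\chi\delta^2\le1$. Expanding gives
$$\begin{aligned}&(1-u^2)^2(1-b^2u^2)-\{1+(1-2b)u^2\}(1-\chi u^2)\\&\qquad=u^4\{2(1-b)(2-2b+b^2)+b^2(1-u^2)\}\ge0.\end{aligned}$$
Thus $H\le1/(1-\chi u^2)\le1/(1-y^2)$, which proves (5.10).

*Case (iii).* By (5.9), $k_\tau''\le\delta^2(\mathbb E_{\mu_\tau}\sqrt v)f''$. Since $Z_+Z_-\le\sqrt{Z_+Z_-}\le S$,
$$L^2v=\beta(1-\beta)S+\beta^2Z_+Z_-\le S.$$
Using $(\sqrt{1+u}+\sqrt{1-u})/2\le1-u^2/8$, we get
$$\mathbb E_{\mu_\tau}\sqrt v\le\mathbb E^0_{\mu_\tau}\sqrt S\le\sqrt2\,\mathbb E^0_{\mu_\tau}\sqrt{Z_+}\le\sqrt2\,e^{-s(\mu_\tau)/8}.$$
For large $t$, Lemma 3 gives $s(\mu_\tau)\ge(\Lambda-1)/\beta$. So (5.8) holds with $\gamma=\sqrt2\,\Lambda\beta^{-2}e^{-(\Lambda-1)/(8\beta)}$. For $\Lambda\ge33$ this expression increases in $\beta$ and decreases in $\Lambda$. Hence $\gamma\le33\sqrt2\,e^{-4}<1$. □

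*Proof of Lemma 5.* We first prove that, for every list and every $u\in[0,1]$,
$$\sum_\pm\frac{1\pm um}2\cosh(\theta m_\pm)\le\cosh(\theta m)\cosh(\theta\beta u).\tag{5.11}$$
By symmetry assume $m\ge0$. Put $b=\beta u$ and $g=(1-m^2)/(1+um)\le1$. We have $m_-\le m_+$ and $m_++m_-=2m(1-u^2r)/(1-u^2m^2)\ge0$. With Lemma 1, this gives
$$|m_-|\le m_+\le m+bg\le m+b.$$
If $mb=0$, (5.11) follows at once, so assume $mb>0$.

Let $X$ equal $m_\pm^2$ with probabilities $(1\pm um)/2$, and put $l=(m-b)^2$. By (5.7), $\mathbb EX-l\le2mb$. Since $1-g=m(u+m)/(1+um)\ge um$ and $\beta\ge1/2$, we also have
$$\begin{aligned}(1+um)(m_+^2-l)&\le b\,\{2+m(u-m)\}\{2m-b(1-g)\}\\&\le mb\,(2+u^2/4)(2-u^2/2)\le4mb.\end{aligned}$$
Consequently,
$$\mathbb E(X-l)_+=\max\Big\{0,\ \frac{1+um}2(m_+^2-l),\ \mathbb EX-l\Big\}\le2mb.$$
The function $\varphi(x)=\cosh(\theta\sqrt x)$ is nondecreasing and convex, and $X\le l+4mb$. Hence
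$$\varphi(X)\le\varphi(l)+\frac{(X-l)_+}{4mb}\{\varphi(l+4mb)-\varphi(l)\}.$$
Taking expectations bounds $\mathbb E\varphi(X)$ by $\frac12[\cosh\theta(m-b)+\cosh\theta(m+b)]$, which is (5.11).

Under $\mathbb E^0_{\mu^*}$, the signs of the $u_j$ are independent and uniform given $N$ and the absolute values. Applying (5.11) to one entry at a time yields
$$\Phi(\theta)=\mathbb E^0_{\mu^*}[L\cosh\theta m]\le\mathbb E^0_{\mu^*}\prod_j\cosh(\theta\lambda y_j)=\exp[d\{\Phi(\lambda\theta)-1\}].\qquad\square$$

*Proof of Lemma 6.* Put $\eta=(\delta b)^2/2$, and cover $[b,1]$ by at most $\lceil1/\eta\rceil$ subintervals of length at most $\eta$. One of them, $I$, satisfies $\mu(I)\ge\mu([b,1])/\lceil1/\eta\rceil$. For $y,y'\in I$ we have $(1+\delta y)(1-\delta y')\le1-\eta$.

Choose an integer $k$ with $(1-\eta)^k\le(1-\beta)/2$. With probability $e^{-d}\{d\mu(I)\}^{2k}/(k!)^2$, the $y_j$ consist of exactly $k$ points in $I$ and $k$ points in $-I$. On this event $Z_\pm\le(1-\beta)/2$, so $1-\beta-\beta S\ge(1-\beta)/2$. □
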